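# The Size and Number of Cutting Planes That Close the Semidefinite Gap for Planted Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large and how numerous the valid inequalities must be that close the gap of the semidefinite relaxation of max-cut. We answer this for the complete graph on $n$ nodes with Gaussian weights and a planted cut of strength $\lambda\to\infty$. All results hold with high probability. Let $\lambda^2=\beta\log n$. The least sufficient number of nodes per inequality is $3$ for $1<\beta<2$, and it is $n^{1-\beta/2}$, up to logarithmic factors, for $0<\beta<1$. It jumps from $3$ to more than $\sqrt n$ while $\lambda^2$ decreases by only $O(\log\log n)$. For $1<\beta<2$ the least sufficient number of triangle inequalities has order $n^{2-\beta/2}/\sqrt{\log n}$. Up to a constant factor, no system of valid inequalities of any kind needs fewer nonzero coefficients.

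**Key words:** semidefinite programming, max-cut relaxations, triangle inequalities, exact subgraph constraints, random instances.

**AMS Subject Classification:** Primary 90C22, Secondary 90C27, 60B20

## 1 Introduction

Semidefinite bounds for max-cut are commonly tightened by linear cutting planes. The interior-point method of Helmberg, Rendl, Vanderbei and Wolkowicz [11] accommodates such constraints, at the price of one row of the Newton system for each. In their experiments, triangle inequalities closed the gap on small random graphs and failed to close it on larger ones. The best cut, in contrast, was usually available before any inequality had been added, by rounding rows of the solution and moving single nodes. This raises the question of what it takes to close the gap: how many inequalities, and on how many nodes?

We study the question in the standard Gaussian model with a planted cut. Let $\sigma\in\{-1,1\}^n$, and let $W$ be symmetric with zero diagonal and independent standard normal entries above the diagonal. Edge $ij$ has weight $-Y_{ij}$, where

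$$Y=\frac{\lambda}{\sqrt n}(\sigma\sigma^T-I)+W .$$

A maximum cut maximizes $x^TYx$ over $x\in\{-1,1\}^n$. **Throughout we assume that $\lambda\to\infty$ and $\lambda\le2\sqrt{\log n}$.** For larger $\lambda$ there is no gap to close [3]. Bounded $\lambda$, and in particular unplanted instances like those of [11], are not treated.

An inequality $\sum_{i<j}a_{ij}X_{ij}\le a_0$ is *valid* if it holds for all cut matrices $X=xx^T$. It *uses* the pairs $ij$ with $a_{ij}\neq0$, and its *size* is the number of nodes in these pairs. Adding all valid inequalities of size at most $r$ to the basic relaxation gives

$$
(\mathrm{SDP}_r)\qquad
\begin{array}{ll}
\text{maximize}&\operatorname{tr}YX\\
\text{subject to}&\operatorname{diag}(X)=e,\quad X\succeq0,\\
&X_R\in\operatorname{conv}\{yy^T:y\in\{-1,1\}^R\}\quad\text{for all }|R|\le r.
\end{array}
$$

Here $e$ is the all-ones vector and $X_R$ is the principal submatrix on $R$. Thus $(\mathrm{SDP}_2)$ is the basic relaxation, and $(\mathrm{SDP}_3)$ is the relaxation with triangle inequalities. A system of inequalities *closes the gap* if its addition to $(\mathrm{SDP}_2)$ gives the value $\max_x x^TYx$. Let $r^*$ be the least $r\ge2$ for which $(\mathrm{SDP}_r)$ has this value.

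Our answers are expressed through

$$\nu:=n\varphi(\lambda)/\lambda,$$

where $\varphi$ is the standard normal density. Asymptotically, $\nu$ is the expected number of nodes whose move would improve the planted cut. The following statements hold with probability tending to one (w.h.p.).

**Size** (Theorem 13).

| Range | Least sufficient size |
|---|---|
| $\nu\to0$ | $r^*=2$ |
| $\nu\to\infty$ and $\lambda^2-\log n\to+\infty$ | $r^*=3$ |
| $\lambda^2-\log n\to-\infty$ | $r^*>r$ for any given $r=o(n\exp(-\lambda^2))$ |
| $\lambda^2\le\log n-20\log\log n$ | $\nu/\log^6n<r^*\le\nu\log^4n$ |

In the last line $r^*>\sqrt n$. So almost as soon as triangles fail, all inequalities on up to $\sqrt n$ nodes fail with them.

**Number** (Theorems 5 and 9). If $\nu\to\infty$, every system of valid inequalities that closes the gap uses at least $cn\nu$ different pairs. If also $\lambda^2-\log n\to+\infty$, then $Cn\nu$ triangle inequalities suffice. This is $o(n^{3/2})$ out of $4\binom n3$.

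**Rounding** (Corollary 6). If $\lambda^2-\log n\to+\infty$, the best rounded row of a solution of $(\mathrm{SDP}_2)$, improved by single-node moves, is a maximum cut. The triangles are then needed only to prove optimality.

We now relate these results to earlier work. Relaxation $(\mathrm{SDP}_3)$ is due to Poljak and Rendl [14], and the hierarchy $(\mathrm{SDP}_r)$ to Adams, Anjos, Rendl and Wiegele [2]. Bandeira [3] proved that $(\mathrm{SDP}_2)$ returns $\sigma\sigma^T$ for $\lambda^2\ge(2+\epsilon)\log n$; the first line of the table only refines this. Below $2\log n$ the maximum cut is no longer the planted one. There, error rates for the basic relaxation are known [10], but they do not address the gap. Bandeira, Khoo and Singer [5] drew attention to exactness of relaxations beyond the range of exact recovery, and it was established for a continuous model in [4]. Triangle inequalities without semidefiniteness are analyzed for planted bisection in [9].

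The closest work we know is that of Coja-Oghlan [6]; see also [7]. It finds minimum bisections that differ from the planted one, under a condition corresponding to $\lambda^2\ge C\log d$ for average degree $d$ and a large constant $C$. It uses a special-purpose algorithm and does not concern the size or number of cutting planes.

From [6] we take the idea of separating a rigid core from a few exceptional nodes. Counting locally optimal cuts in expectation goes back to Tanaka and Edwards [15], and our use of the count resembles the planting argument of [1]. Lemma 8 is a version of Krivine's sine transformation [12]. The ascent directions of Section 4 are suggested by the reaction field of spin glass theory [16].

### 1.1 Preliminaries

By symmetry we take $\sigma=e$. We abbreviate

$$\ell=\log n,\qquad\theta=\lambda/\sqrt n,\qquad\tau=1/\theta,\qquad\rho=\sqrt n\,\varphi(\lambda).$$

Then $\nu=\rho\tau$ and $2\pi\rho^2=\exp(\ell-\lambda^2)$. Our assumptions give $\rho+\ell=o(\tau)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is always large. We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_U$ for the indicator vector of $U$, $M_{ST}$ for a submatrix, and $M^\circ$ for the off-diagonal part of $M$. Submatrices are padded with zeros when necessary.

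We use two standard facts [8, 13].

**(G1)** Let $g$ be a Gaussian vector with covariance $\preceq I$, and let $f$ be $K$-Lipschitz. Then $f(g)$ exceeds its mean, or its median, by $t$ or more with probability at most $\exp(-t^2/2K^2)$.

**(G2)** Except with probability $2\exp(-t^2/4)$, a matrix of order $a$ distributed like $W$ has norm at most $2\sqrt a+t$. With the same exception, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$.

By union bounds, the following event $\Omega$ holds w.h.p.:

- $\|W\|\le3\sqrt n$ and $\|We\|_\infty\le2\sqrt{n\ell}$;
- $\|W_R\|\le C\sqrt{|R|\log(3n/|R|)}$ for all $R$;
- every row of $Y$ has at least $3n/4$ entries of absolute value at least $1/4$.

For $x\in\{-1,1\}^n$ define

$$J=(x_ix_jY_{ij}),\qquad D=Je,\qquad L=\operatorname{Diag}(D)-J.$$

We write $D^x$ when $x$ varies. Moving node $i$ lowers the weight of the cut by $D_i$, which we call the *margin* of $i$. The cut is *locally optimal* if $D\ge0$. If $X$ is feasible for $(\mathrm{SDP}_2)$, then

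$$x^TYx-\operatorname{tr}YX=4\sum_{i<j}J_{ij}d_{ij},\qquad d_{ij}:=\tfrac12(1-x_ix_jX_{ij})=\|u_i-u_j\|^2, \tag{1.1}$$

for suitable vectors $u_i$, which may be translated freely.

On $\Omega$ we have, for all $x$ and $R$,

$$\|J\|\le2\lambda\sqrt n,\qquad e^TD\le2\lambda n^{3/2},\qquad\|J_R\|\le C\sqrt{|R|\ell}. \tag{1.2}$$

For $D\ge0$ and $Q\succeq0$, the first two bounds imply

$$\langle L,Q\rangle\le4\lambda n^{3/2}\max_iQ_{ii}. \tag{1.3}$$

Finally, we describe $J$ given $D$, for fixed $x$. The matrix $\tilde W=(x_ix_jW_{ij})$ is distributed like $W$. In the space of symmetric matrices with zero diagonal, let $\Pi$ be the orthogonal projection onto those with entries $v_i+v_j$. Then $\Pi M$ and the row sums of $M$ determine each other. Put $W'=(I-\Pi)\tilde W+\Pi W''$, where $W''$ is an independent copy of $W$. Then $W'$ is distributed like $W$ and is independent of $D$. Solving for $v$ gives

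$$J=W'+E,\qquad E_{ij}=\theta x_ix_j+\frac{g_i+g_j}{n-2}-\frac{e^Tg}{(n-1)(n-2)}\quad(i\ne j), \tag{1.4}$$

where $g=D-\mathbb ED-W'e$ and $|\mathbb ED_i|\le\lambda\sqrt n$.

## 2 Locally Optimal Cuts

There is no formula for the maximum cut. We therefore prove statements about all locally optimal cuts near the planted one. Let $s(x)$ be the number of negative entries of $x$. For a large absolute constant $C_0$ put

$$s_0=C_0(\nu+\tau),\qquad\mathcal X=\{x:s(x)\le s_0\}.$$

**Lemma 1** *W.h.p. every locally optimal $x$ with $x^TYx\ge\frac34\lambda n^{3/2}$ lies in $\pm\mathcal X$. In particular, $\mathcal X$ contains a maximum cut.*

**Proof.** On $\Omega$ we have $e^TYe\ge(\lambda-4)n^{3/2}$ and $x^TYx\le\theta(e^Tx)^2+3n^{3/2}$. Hence maximum cuts satisfy the hypothesis, and the hypothesis implies $s(x)\le n/10$ up to sign.

Fix $x$ with $s=s(x)\le n/10$. The margins of its $s$ negative nodes are Gaussian, with covariance $(n-2)I+ee^T$ and common mean $-m$, where $m=\theta(n-2s+1)$. Their joint density at $w$ is at most

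$$(2\pi(n-2))^{-s/2}\exp\Big(-\frac{sm^2/2+m\,e^Tw}{n-2+s}\Big).$$

Integrate over $w\ge0$, use $m^2/(n-2+s)\ge\lambda^2(1-5s/n)$, and multiply by $\binom ns\le(3n/s)^s$. The expected number of locally optimal $x$ with $s(x)=s$ is then at most $q(s)^s$, where

$$q(s)=\frac{C\nu}{s}\exp\Big(\frac{5\lambda^2s}{2n}\Big).$$

Since $\lambda^2s_0/n\to0$, we have $q(s_0)\le1/2$ for large $C_0$. Also $q(n/10)\to0$. By convexity $q\le1/2$ between these points, so the sum over $s_0<s\le n/10$ tends to zero. □

Next we compare the margins with independent variables. Let $\xi_1,\dots,\xi_n$ be independent normal variables with mean $\lambda\sqrt n$ and variance $n-2$, and let $g_0$ be an independent standard normal variable. Define

$$N(t)=\#\{i:|\xi_i|\le t\},\qquad\Delta=|g_0|+\theta(2s_0+1)\le|g_0|+C(\rho+1).$$

Uniformly for $|t|\le41\tau$, the density $f_\xi$ of $\xi_i$ satisfies

$$nf_\xi(t)=(1+o(1))\,\rho\exp(t/\tau). \tag{2.1}$$

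**Lemma 2** *For every Borel set $\mathcal D\subseteq\Re^n_+$,*

$$\sum_{x\in\mathcal X}\mathbb P(D^x\in\mathcal D)\le C\exp(C\rho^2)\;\mathbb P\big(\text{some }D\in\mathcal D\text{ has }\max_i\big|D_i-|\xi_i|\big|\le\Delta\big)^{1/2}.$$

*In particular, the expected number of locally optimal $x\in\mathcal X$ is at most $C\exp(C\rho^2)$.*

**Proof.** Comparison of means and covariances shows that $D^x$ has the law of

$$\tilde D^x_i=x_i\xi_i+g_0-\theta(2s(x)x_i+1).$$

The sum therefore equals the expected number of $x\in\mathcal X$ with $\tilde D^x\in\mathcal D$. If $\tilde D^x\ge0$, then each $\tilde D^x_i$ is within $\Delta$ of $|\xi_i|$, and $x_i=\operatorname{sign}\xi_i$ whenever $|\xi_i|>\Delta$. So this number is at most $2^{N(\Delta)}$, and it vanishes outside the event on the right. By Cauchy–Schwarz it remains to bound $\mathbb E4^{N(\Delta)}$.

We claim that $\mathbb EN(t)\le C\rho t+t^2/24$ for all $t\ge0$. For $t\le\tau$ this follows from (2.1). For $\tau\le t\le5\sqrt n$ we have $\mathbb EN(t)\le n\exp(-(\lambda-5)^2/2)\le\tau^2/24$. For larger $t$ use $N(t)\le n$. As $N(t)$ is binomial,

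$$\mathbb E\big[4^{N(\Delta)}\mid g_0\big]\le\exp(C\rho\Delta+\Delta^2/8)\le\exp\big(g_0^2/3+C(\rho^2+1)\big).$$

Integration over $g_0$ finishes the proof. □

The next lemma shows that many margins are small. The one after it shows that nodes with large margins form a rigid set.

**Lemma 3** *Suppose $t\le\tau$, $\rho t\to\infty$ and $t/(\rho+1)\to\infty$. Then w.h.p. every locally optimal $x\in\mathcal X$ has at least $\rho t/2$ margins in $[0,t]$.*

**Proof.** By (2.1), $\mathbb EN(t/2)\ge(1-o(1))\rho t$. Hence $N(t/2)\ge\rho t/2$ and $\Delta\le t/2$, except with probability $\exp(-\rho t/10)+2\exp(-t^2/32)$. Both $\rho t$ and $t^2$ are of larger order than $\rho^2+1$, so Lemma 2 applies. □

**Lemma 4** *Assume $\Omega$. Let $x\in\mathcal X$ have at most $n/\lambda^4$ margins below $\lambda\sqrt n/2$, and let $G$ be a set of nodes with margins at least $40\tau$. If the vectors in (1.1) are translated so that $\sum_{i\in G}u_i=0$, then*

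$$\sum_{i<j\in G}J_{ij}d_{ij}\ge\sum_{i\in G}\Big(2\tau-\sum_{b\notin G}J_{ib}\Big)\|u_i\|^2 .$$

**Proof.** Working with one coordinate of the $u_i$ at a time, it suffices to show $w^TLw\ge2\tau\|w\|^2$ for $w$ supported on $G$ with $e^Tw=0$.

Let $M$ be the set of nodes with margins below $\lambda\sqrt n/2$. On $\Omega$ we have $\|W_M\|\le\tau$. Let $a_1$ and $a_2$ be the norms of the parts of $w$ inside and outside $M$. Then

$$w^T\tilde Ww\le\tau a_1^2+6\sqrt n\,a_1a_2+3\sqrt n\,a_2^2\le37\tau a_1^2+(\lambda/4+3)\sqrt n\,a_2^2 .$$

On the other hand, $\sum_iD_iw_i^2\ge40\tau a_1^2+\lambda\sqrt n\,a_2^2/2$. The difference is at least $3\tau\|w\|^2$. Since $e^Tw=0$, the planted part of $J$ contributes at most $\theta(x^Tw)^2\le4\theta s_0\|w\|^2=o(\tau)\|w\|^2$. □

## 3 Triangle Inequalities

In this section $\lambda^2-\log n\to+\infty$, that is, $\rho\to0$. Let $\bar\nu$ be any sequence with $N(41\tau)\le\bar\nu$ w.h.p. We may always take $\bar\nu=n$. By (2.1), we may take $\bar\nu=0$ if $\nu\to0$, and $\bar\nu=C\nu$ if $\nu\to\infty$. For every $x$, an inequality $d_{ij}\le d_{ik}+d_{kj}$ is one of the triangle inequalities for $X$.

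**Theorem 5** *Let $\rho\to0$. W.h.p., for every locally optimal $x\in\mathcal X$ there are at most $n\bar\nu$ triangle inequalities whose addition to $(\mathrm{SDP}_2)$ makes $xx^T$ the unique optimal solution. In particular, they close the gap.*

**Proof.** Put $\omega=\min(\rho^{-1/2},\ell)$, so that $\omega\to\infty$ and $\rho\omega\to0$. Given $D\ge0$, number the nodes by increasing margin. Let $B=\{i:D_i<40\tau\}$, and let $G$ be its complement. Call $D$ *regular* if

1. $\|D\|_\infty\le5\sqrt{n\ell}$, at most $n/\lambda^4$ margins are below $\lambda\sqrt n/2$, and $|B|\le\bar\nu$;
2. $D_b\ge\omega b$ for all $b\in B$.

W.h.p. $\Delta\le\omega$, and every $D\ge0$ within $\Delta$ of $(|\xi_i|)$ is regular. Indeed, condition 1 follows from Gaussian tails, Markov's inequality and the choice of $\bar\nu$. Failure of condition 2 at $b$ forces $N(\min(2\omega b,41\tau))\ge b$. By (2.1), the probability that this happens for some $b$ is at most $\sum_{b\ge1}(C\rho\omega b)^b/b!=o(1)$. By Lemma 2, w.h.p. all locally optimal $x\in\mathcal X$ have regular margins.

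Now fix $x$ and condition on a regular $D$. In (1.4), w.h.p. all $|E_{ij}|\le1$. A sum of at most $k$ independent terms $|W'_{ij}|$ exceeds $t$ with probability at most $3^k\exp(-t)$. Apply this with $(k,t)=(b,\omega b/4)$ and with $(k,t)=(|B|,2|B|+2\ell)$. Since $|B|\le40\tau/\omega$, we obtain

$$D_b>2\sum_{a<b}|J_{ab}|\quad(b\in B),\qquad\sum_{b\in B}|J_{ib}|\le3|B|+2\ell=o(\tau)\quad(i\in G), \tag{3.1}$$

with conditional probability $1-o(1)$, uniformly in $x$ and $D$. The expected number of locally optimal $x\in\mathcal X$ is bounded. So w.h.p. all of them satisfy (3.1). The rest of the argument is deterministic on $\Omega$.

For the pairs $a<b$ in $B$, choose distinct nodes $j=j(a,b)\in G$. This is possible because $|B|^2=o(n)$. One triangle inequality for each pair gives

$$J_{ab}d_{ab}\ge J_{ab}d_{aj}-|J_{ab}|d_{bj}.$$

After these substitutions, the edges meeting $B$ contribute at least $\sum_{b\in B}\sum_{i\in G}\mu_{bi}d_{bi}$ to the sum in (1.1). By (3.1) and (1.2), the coefficients satisfy

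$$\sum_{i\in G}\mu_{bi}=D_b-\sum_{a<b}\big(J_{ab}+|J_{ab}|\big)>0,\qquad\sum_{b\in B}|\mu_{bi}|=o(\tau).$$

For each $b$, cancel the negative coefficients $\mu_{bj}$ greedily against positive ones $\mu_{bi}$, using $d_{bi}-d_{bj}\ge-d_{ij}$. Each step exhausts one coefficient, so at most $|G|$ inequalities are used. The remaining coefficients $\mu'_{bi}$ are nonnegative and not all zero. Since $d_{ij}\le2\|u_i\|^2+2\|u_j\|^2$, we get

$$\sum_{i\in G}\mu_{bi}d_{bi}\ge\sum_{i\in G}\mu'_{bi}d_{bi}-2\sum_{i\in G}|\mu_{bi}|\,\|u_i\|^2 .$$

Summing over $b$ and adding the bound of Lemma 4 yields

$$\sum_{i<j}J_{ij}d_{ij}\ge\tau\sum_{i\in G}\|u_i\|^2+\sum_{b\in B}\sum_{i\in G}\mu'_{bi}d_{bi}.$$

The right side is nonnegative. It vanishes only if all $u_i$ vanish, which means $X=xx^T$. We have used at most $\binom{|B|}2+|B||G|\le n\bar\nu$ inequalities. □

The construction is explicit once $x$ is known, and the heuristic of [11] supplies $x$.

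**Corollary 6** *Let $\rho\to0$. W.h.p. the following holds for every optimal $X$ of $(\mathrm{SDP}_2)$. Round each row of $X$ to its signs, take the best resulting cut, and make improving single-node moves as long as possible. The result is a maximum cut.*

**Proof.** On $\Omega$, the inequality $\operatorname{tr}YX\ge e^TYe$ gives $\theta\sum_{i,j}(1-X_{ij})\le6n^{3/2}$. Some row therefore has at most $6n/\lambda$ nonpositive entries, and its sign vector has $x^TYx\ge(1-o(1))\lambda n^{3/2}$. The final cut is at least as good and is locally optimal. Apply Lemma 1 and Theorem 5. □

## 4 Ascent Directions and Lower Bounds

To show that a gap remains, we construct a feasible ascent direction at the maximum cut. Let $\mathcal C$ be the convex cone generated by the matrices $zz^T$ with $z\in\{0,1\}^n$. It contains all nonnegative diagonal matrices.

**Lemma 7** *Let $Q\succeq0$ and $\langle L,Q\rangle<0$. Let $\mathcal E_1,\mathcal E_2,\dots$ be sets of pairs. Suppose that for each $j$, some member of $\mathcal C$ agrees with $Q$ on $\mathcal E_j$ and on the diagonal. Then $xx^T$ is not optimal for $(\mathrm{SDP}_2)$ with all valid inequalities added whose pairs lie in a single $\mathcal E_j$.*

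*In particular, $xx^T$ is not optimal for $(\mathrm{SDP}_r)$ if $Q_R\in\mathcal C$ for all $|R|\le r$.*

**Proof.** After adding a small multiple of $I$, we may assume $Q\succ0$. Put $d(Q)_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$ and $q=\operatorname{diag}(Q)$. The matrix

$$\tilde X=ee^T-t\,d(Q)=(e-tq)(e-tq)^T+2tQ-t^2qq^T$$

has unit diagonal and is positive semidefinite for small $t>0$. We have $d(zz^T)=(ee^T-yy^T)/2$ with $y=e-2z$. So for small $t$, the matrix $\tilde X$ agrees on each $\mathcal E_j$ with a convex combination of cut matrices. The same holds for $X=(x_ix_j\tilde X_{ij})$, and $\operatorname{tr}YX=x^TYx-2t\langle L,Q\rangle$. □

For a set $U$ of nodes, put $K_U=e_Ue_U^T+I_U$.

**Lemma 8** *If $A$ is symmetric, has zero diagonal, is supported on $U\times U$, and satisfies $\|A\|\le1/2$, then $K_U+A\in\mathcal C$.*

**Proof.** The spectral norm is submultiplicative for Hadamard products. So the matrix $A'=(\sin(\pi A_{ij}/2))$ has norm at most $\sinh(\pi/4)<1$. Let $g$ be a centered Gaussian vector with covariance $I_U+A'$, and let $z_i$ indicate $g_i>0$. The arcsine formula for Gaussian signs gives $4\,\mathbb Ezz^T=K_U+A$. □

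### 4.1 The Number of Coefficients

**Theorem 9** *Let $\nu\to\infty$. W.h.p. every system of valid inequalities that closes the gap uses at least $cn\nu$ different pairs.*

**Proof.** Assume $\Omega$, and let $x\in\mathcal X$ be a maximum cut. By Lemma 3, at least $\nu/8192$ nodes $b$ have $D_b\le\tau/4096$. Let $\mathcal E$ be the graph of all pairs used. We show that each such $b$ has degree at least $n/2$ in $\mathcal E$.

Suppose not, and let $U$ consist of the nodes $i\ne b$ that are not adjacent to $b$ in $\mathcal E$. Then $\sum_{i\in U}|J_{bi}|\ge n/16$. Split $U$ into $U_+$ and $U_-$ by the sign of $J_{bi}$, and put

$$w=e_{\{b\}}+\alpha(e_{U_+}-e_{U_-}),\qquad Q=ww^T+\alpha^2e_Ue_U^T .$$

Outside the pairs $bi$ with $i\in U$, this matrix agrees with

$$e_{\{b\}}e_{\{b\}}^T+2\alpha^2\big(e_{U_+}e_{U_+}^T+e_{U_-}e_{U_-}^T\big)\in\mathcal C .$$

Take $\alpha=1/(128\lambda\sqrt n)$. Applying (1.3) to $Q_U$ gives

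$$\langle L,Q\rangle\le D_b-\alpha n/8+8\lambda n^{3/2}\alpha^2=D_b-\tau/2048<0 .$$

By Lemma 7 the gap is not closed. □

A triangle inequality uses three pairs. For $\rho\to0$ and $\nu\to\infty$, the least number of triangle inequalities that closes the gap is therefore $\Theta(n\nu)$ w.h.p.

### 4.2 Inequalities of Small Size

**Theorem 10** *Let $\rho\to\infty$ and $r=o(\rho^2)$. Then w.h.p. $r^*>r$.*

**Proof.** We may assume $r\ge2$. Fix a large constant $a$, and then an integer $m$ with $\sum_{j=2}^m1/(j+1)\ge3a$. Put $t=a\rho$ and $k=\lfloor a\rho^2\rfloor$.

By (2.1), each count $N(jt)-N((j-1)t)$ with $1\le j\le m$ has mean $(2+o(1))a\rho^2$. All these counts are at least $k$, and $\Delta\le t$, except with probability $(m+2)\exp(-a\rho^2/5)$. For $a$ large, this outweighs the factor in Lemma 2. Thus w.h.p. every locally optimal $x\in\mathcal X$ admits disjoint sets $U_1,\dots,U_m$ of $k$ nodes each, such that

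$$D\ge0,\qquad D_i\le(j+1)t\quad(i\in U_j),\qquad e^TD\le2\lambda n^{3/2}. \tag{4.1}$$

The last bound comes from (1.2).

Fix $x$, condition on a vector $D$ satisfying (4.1), and choose the sets as a function of $D$. Write $S=U_1$, $T=U_2\cup\dots\cup U_m$ and $U=S\cup T$. For fixed $0<\delta\le1/(10m(m+1))$, let $\mathcal Q$ be the set of all $Q\succeq0$ supported on $U\times U$ such that $\|Q\|_F\le2\delta mk$ and $Q_R\in\mathcal C$ for all $|R|\le r$. We claim that

$$\Psi:=\min_{Q\in\mathcal Q}\langle L,Q\rangle\le-kt/2 \tag{4.2}$$

with conditional probability $1-o(1)$, uniformly in $x$ and $D$. In proving this, implied constants may depend on $a,m,\delta$. Note that $t$ has order $\sqrt k$.

Put $\alpha_i=1/((j+1)t)$ for $i\in U_j$, $j\ge2$. Then $\alpha_iD_i\le1$ and $\sum_{i\in T}\alpha_i\ge(3-o(1))t$. With $W'$ from (1.4), assign to $b\in S$ the corresponding unit vector of $\Re^S$, and to $i\in T$ the vector $\alpha_iW'_{Si}$. Let $P$ be the Gram matrix of these vectors, and put $Q=P+\delta K_U$.

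There are $\exp(o(k))$ subsets $R\subseteq U$ with $|R|\le r$. By (G2), w.h.p. all of them satisfy

$$\|W'_R\|=o(\sqrt k),\qquad\big\|(W'_{S,R\cap T})^TW'_{S,R\cap T}-kI\big\|=o(k).$$

Hence $\|P_R^\circ\|=o(1)$, and $Q_R\in\mathcal C$ by Lemma 8. Also $\|P\|=O(1)$, so $\|P\|_F=O(\sqrt k)$ and $Q\in\mathcal Q$.

We now estimate $\langle L,Q\rangle$. First,

$$\langle\operatorname{Diag}(D)-W',P\rangle=\sum_{b\in S}D_b+\sum_{i\in T}(\alpha_i^2D_i-2\alpha_i)\|W'_{Si}\|^2-\langle W'_T,P_T\rangle .$$

The first sum is at most $2kt$, and the second is at most $-(3-o(1))kt$. Given $P$, the last term is a centered Gaussian variable of variance $O(k)$, so it is $o(kt)$ w.h.p. Second, w.h.p.

$$\delta\langle\operatorname{Diag}(D)-W',K_U\rangle\le2\delta m(m+1)kt+o(kt)\le kt/4 .$$

Third, (1.4) and (4.1) give $\mathbb E[E_{ij}^2\mid D]=O(\theta^2)$ for $i,j\in U$. Since $k\theta=O(\rho^2/\tau)=o(t)$, w.h.p. $|\langle E,Q\rangle|\le\|E_U\|_F\|Q\|_F=o(kt)$. Together these estimates prove (4.2).

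Given $D$, the entries of $J$ above the diagonal are Gaussian with covariance $\preceq I$. As a function of them, $\Psi$ is Lipschitz with constant $2\sqrt2\,\delta mk$. By (4.2) and (G1),

$$\mathbb P(\Psi\ge0\mid D)\le\exp\Big(-\frac{a^2\rho^2}{64\delta^2m^2}\Big).$$

For small $\delta$, this outweighs the expected number $C\exp(C\rho^2)$ of locally optimal cuts in $\mathcal X$. So w.h.p. $\Psi<0$ at the maximum cut, and Lemma 7 applies. □

### 4.3 Inequalities of Large Size

Once $\rho$ exceeds a power of $\ell$, a direction involving all nodes becomes feasible. It withstands much larger inequalities.

**Theorem 11** *Let $\rho\ge\ell^9$. Then w.h.p. $r^*>\nu/\ell^6$.*

**Proof.** If $\rho>\sqrt n/\ell^6$, then $\nu/\ell^6\le\rho^2/\lambda$, and Theorem 10 applies. So assume $\rho\le\sqrt n/\ell^6$, and put

$$t=\frac{\sqrt n}{\ell^5},\qquad k=\lceil\rho t/2\rceil,\qquad\alpha=\frac1{\sqrt n\,\ell^4},\qquad p=\frac k{n\ell^5}.$$

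Since $k\ge\nu/\ell^6$, it suffices to prove $r^*>k$. Assume $\Omega$. By Lemma 3, the maximum cut has a set $S$ of $k$ nodes with margins at most $t$. Let $T$ be its complement, and let $\bar z=\frac12e_S+pe_T$. Define

$$P=\begin{pmatrix}I&\alpha J_{ST}\\ \alpha J_{TS}&\alpha^2J_{TS}J_{ST}\end{pmatrix}\succeq0,$$

$$Q=P+\bar z\bar z^T+\operatorname{Diag}\big(\bar z_i(1-\bar z_i)\big)+K_S+pK_T+n^{-3}K_{S\cup T}.$$

By (1.2),

$$\|P_R\|\le C\alpha^2k\ell=Cp/\ell^2\qquad(R\subseteq T,\ |R|\le k). \tag{4.3}$$

We first show that $\langle L,Q\rangle<0$. The off-diagonal blocks of $P$ contribute

$$-2\alpha\|J_{ST}\|_F^2\le-\alpha kn/16=-kt\ell/16 .$$

Since $Le=0$, we may replace $\bar z\bar z^T$ by $(\frac12-p)^2e_Se_S^T$. All other terms are then positive semidefinite and of two kinds. The first kind is supported on $S\times S$ and has trace $O(k)$. It contributes $O(k(t+\|J_S\|))=O(kt)$, because $k\ell\le t^2$. The second kind has diagonal entries $O(p)$. By (1.3) it contributes $O(\lambda kt)$. As $\lambda=o(\ell)$, the total is negative.

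Now fix $R$ with $|R|\le k$, and write $S'=S\cap R$ and $T'=T\cap R$. We show that $Q_R\in\mathcal C$ by constructing a random vector $z\in\{0,1\}^R$. Let the $z_i$, $i\in T'$, be independent with mean $p$. For $b\in S'$ put

$$\zeta_b=\frac{\alpha}{p(1-p)}\sum_{i\in T'}J_{bi}(z_i-p).$$

Given these variables, let the $z_b$, $b\in S'$, be independent with means $\frac12+\zeta_b$, truncated to $[0,1]$.

By (1.2), the covariance matrix $\Sigma$ of $\zeta$ has norm at most $C\alpha^2k\ell/p=C/\ell^2$. Each summand of $\zeta_b$ has absolute value at most

$$C\alpha\sqrt\ell/p\le C\ell^{13/2}/\rho\le C/\ell^2 .$$

By Bernstein's inequality, truncation occurs with probability at most $2n\exp(-c\ell^2)$. Also $|\zeta_b|\le n$ always. Hence, up to errors of size $n^{-10}$, the off-diagonal entries of $\mathbb Ezz^T$ are

$$\mathbb Ez_iz_j=p^2,\qquad\mathbb Ez_bz_i=p/2+\alpha J_{bi},\qquad\mathbb Ez_bz_{b'}=1/4+\Sigma_{bb'} .$$

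Let $F$ be the matrix of these errors, with zero diagonal. Comparing entries shows that $Q_R-\mathbb Ezz^T$ is a nonnegative diagonal matrix plus

$$\big(K_{S'}-\Sigma^\circ\big)+p\big(K_{T'}+P_{T'}^\circ/p\big)+n^{-3}\big(K_R-n^3F\big).$$

By (4.3) and Lemma 8, all three terms lie in $\mathcal C$. Thus $Q_R\in\mathcal C$, and Lemma 7 finishes the proof. □

## 5 Closing the Gap with Large Subgraphs

We now match Theorem 11 up to logarithmic factors. Each subgraph will contain all nodes of small margin together with one block of the remaining nodes. We do not need to identify the best assignment of the nodes of small margin. It is enough to bound how strongly its value responds to a random perturbation.

**Theorem 12** *Let $\nu\ge1$. Then w.h.p. $r^*\le\nu\ell^4$.*

**Proof.** Since $r^*\le n$, we may assume $\nu\le n/\ell^4$. Put $r=\lfloor\nu\ell^4\rfloor$ and $m=\lceil n/\lfloor r/2\rfloor\rceil\le Cn/(\nu\ell^4)$.

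Write $W=\sqrt{1-\eta^2}\,W^{(1)}+\eta W^{(2)}$, with independent copies of $W$ and $\eta=1/(4\ell)$. Define

$$h=(Y-\eta W^{(2)})e,\qquad B=\{i:h_i<41\tau\},$$

and let $G$ be the complement of $B$. Gaussian tails give $\mathbb E|B|\le C\nu$, so w.h.p. $|B|\le\nu\sqrt\ell$. W.h.p. also $\|Ye-h\|_\infty\le\tau$, and at most $n/\lambda^4$ entries of $Ye$ are below $\lambda\sqrt n/2$. Hence Lemma 4 applies to $x=e$ and this $G$.

Contracting $G$ to one node leaves the objective

$$H(y)=f^Ty+\sum_{b<b'\in B}Y_{bb'}y_by_{b'},\qquad f_b=\sum_{i\in G}Y_{ib},\qquad y\in\{-1,1\}^B.$$

Let $H^*$ be its maximum. We will prove that w.h.p., for all $A\subseteq G$, all $y$ and all $j\in G$,

$$-2\sum_{i\in A}\sum_{b\in B}Y_{ib}y_b-\frac{H^*-H(y)}m\le\tau|A|,\qquad\sum_{b\in B}Y_{jb}\le\tau. \tag{5.1}$$

*The response of $H^*$.* For an independent standard Gaussian vector $g\in\Re^B$, put

$$\Lambda(t)=\mathbb E_g\max_y\big[H(y)+t\,g^Ty\big]-H^* .$$

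This function is convex and even and vanishes at $0$. It is therefore nonnegative and nondecreasing for $t\ge0$.

Given $W^{(1)}$ and $W^{(2)}_B$, the $f_b$ are independent Gaussian variables of variance $\eta^2|G|$. Their densities are at most $\gamma=C\ell/\sqrt n$. As a function of a single $f_b$, the maximum $H^*$ has the form $c_1+|f_b-c_2|$, where $c_1,c_2$ depend on the other data. Moreover,

$$\int_{-\infty}^{\infty}\big(\mathbb E|s+tg_b|-|s|\big)\,ds=t^2,$$

and the integrand is nonnegative. So adding $tg_b$ to $f_b$ raises the expected maximum by at most $\gamma t^2$. Perturbing the coordinates one after another gives $\mathbb E[\Lambda(t)\mid W^{(1)}]\le\gamma|B|t^2$.

Apply Markov's inequality with the factor $\ell^{3/2}$ at the $O(\ell)$ points $t=2m\sqrt a$, where $a\le2n$ is a power of two. By monotonicity, w.h.p.

$$\frac{\Lambda(2m\sqrt a)}m\le\frac{C\nu\ell^3m}{\sqrt n}\,a\le\frac{C\sqrt n}{\ell}\,a=o(\tau)\,a\qquad(1\le a\le n). \tag{5.2}$$

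*Proof of (5.1).* Condition now on $h$, $W^{(1)}_B$, $W^{(2)}_B$ and $f$. These data determine $B$, $H$ and $\Lambda$. Once $B$ is fixed, the conditioning is linear. So $Y_{GB}$ is conditionally Gaussian with covariance $\preceq I$. Its mean is

$$\bar Y_{ib}=\frac{f_b}{|G|}+\frac{h_i-\bar h}{n-2},$$

where $\bar h$ is the average of $h$ over $G$. To see this, note that the conditional mean of $Y-\eta W^{(2)}$ has the form $v_i+v_j$ on the pairs not contained in $B$, and solve the row-sum equations. The conditional mean of $W^{(2)}_{ib}$ does not depend on $i\in G$.

On $\Omega$ we have $\sum_b|f_b|\le|B|(\|Ye\|_\infty+\|Y\|)$. Hence w.h.p.

$$\sum_{b\in B}|\bar Y_{ib}|\le C|B|\sqrt{\ell/n}=o(\tau)\qquad(i\in G). \tag{5.3}$$

Fix $A\subseteq G$ with $|A|=a\ge1$. The vector $\zeta_b=-2\sum_{i\in A}(Y_{ib}-\bar Y_{ib})$ is centered Gaussian with covariance $\preceq4aI$. Consider

$$\Gamma_A=\max_y\Big[\zeta^Ty-\frac{H^*-H(y)}m\Big].$$

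This is a convex and $\sqrt{|B|}$-Lipschitz function of $\zeta$. Adding independent noise to raise the covariance to $4aI$ can only increase its mean. So its conditional mean is at most $\Lambda(2m\sqrt a)/m$.

By (G1), $\Gamma_A$ exceeds its conditional mean by more than $5a\sqrt{|B|\ell}$ with probability at most $n^{-3a}$. This permits a union bound over all $A$. Since $\sqrt{|B|\ell}\le\sqrt n\,\ell^{-5/4}=o(\tau)$, the first part of (5.1) follows from (5.2) and (5.3). For $A=\emptyset$ it is trivial. The second part follows from (5.3), because the sum has conditional variance at most $|B|$.

*The bound on the relaxation.* Let $X$ be feasible for $(\mathrm{SDP}_r)$, and use (1.1) with $x=e$. Partition $G$ into blocks $G_1,\dots,G_m$ of at most $r/2$ nodes, some possibly empty. For any node $v\in G$,

$$\tfrac12\operatorname{tr}YX=\sum_{i<j\in G}Y_{ij}(1-2d_{ij})+\sum_{i\in G,\,b\in B}Y_{ib}(X_{ib}-X_{vb})+\Big[\sum_bf_bX_{vb}+\sum_{b<b'}Y_{bb'}X_{bb'}\Big].$$

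The set $G_k\cup B\cup\{v\}$ has at most $r$ nodes. On it, $X$ is the second moment matrix of a random sign vector, which we normalize to be $+1$ at $v$. Let $y$ be its part on $B$, and let $A$ be its set of negative nodes in $G_k$.

The bracket equals $\mathbb EH(y)$, whichever block is used. For $i\in G_k$ we have $X_{ib}-X_{vb}=-2\,\mathbb E[1_{i\in A}\,y_b]$ and $\mathbb P(i\in A)=d_{iv}$. Assign a fraction $1/m$ of the bracket to each block and apply (5.1). This gives

$$\tfrac12\operatorname{tr}YX\le\sum_{i<j\in G}Y_{ij}+H^*-2\sum_{i<j\in G}Y_{ij}d_{ij}+\tau\sum_{i\in G}d_{iv}.$$

Translate the $u_i$ so that they sum to zero on $G$, and average over $v\in G$. The last term becomes $2\tau\sum_{i\in G}\|u_i\|^2$. By Lemma 4 and (5.1), the preceding term is at most $-2\tau\sum_{i\in G}\|u_i\|^2$. Therefore

$$\tfrac12\operatorname{tr}YX\le\sum_{i<j\in G}Y_{ij}+H^* .$$

The right side equals $\frac12x^TYx$ for the vector $x$ that is $+1$ on $G$ and maximizes $H$ on $B$. So the gap is closed. □

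It remains to collect the bounds.

**Theorem 13** *Let $\lambda\to\infty$ and $\lambda\le2\sqrt{\log n}$. Then each line of the table in Section 1 holds w.h.p.*

**Proof.** The conditions $\lambda^2-\log n\to+\infty$ and $\lambda^2-\log n\to-\infty$ mean $\rho\to0$ and $\rho\to\infty$, respectively. The first line is Theorem 5 with $\bar\nu=0$. The second follows from Theorem 5 and from Theorem 9 applied to the empty system. The third is Theorem 10. In the fourth, $2\pi\rho^2\ge\ell^{20}$, so Theorems 11 and 12 both apply. □

The order of $r^*$ in the window $\log n-20\log\log n<\lambda^2\le\log n+O(1)$ is not determined by these results. The lower bounds concern linear inequalities in the entries of $X$, and make no claim about relaxations with additional matrix variables.
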